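# Ground-Set-Cost Budgeted Maximum Coverage with a Soft Budget and Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ground-set-cost budgeted maximum coverage problem (GBMC), one selects hyperedges of a hypergraph, pays for the vertices they cover, and collects the profits of those vertices. We ask how much easier the problem becomes if the budget is *soft*, that is, if it only has to hold in expectation. We answer this asymptotically in the maximum vertex degree $d$. (i) For every $\varepsilon>0$ and all sufficiently large $d$, we give a $(4-\varepsilon)/d$-approximation algorithm for a soft budget. (ii) The constant 4 is optimal. Using the recent Unique Games Theorem, we show that for every $d\ge3$ no factor above $4/(d+2)$ is achievable, for a soft or a hard budget, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. (iii) For a hard budget and $d\ge2$, the factor $1-\exp(-1/d)$ is achievable, improving on the known $(1-\varepsilon)/(2d^2)$. Under the Small Set Expansion Hypothesis, exceeding $1/d$ is NP-hard. Under these assumptions, a soft budget therefore improves the best approximation factor by a factor that tends to exactly four.

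**Keywords** Maximum coverage · Soft budgets · Semidefinite programming · Hardness of approximation

## 1 Introduction

An instance of GBMC consists of a hypergraph $G=(V,E)$, a cost $c(v)\ge0$ and a profit $p(v)\ge0$ for each vertex, and a budget $B$. For $T\subseteq E$, let $c(T)$ and $p(T)$ be the total cost and profit of the vertices in $\cup T$. The task is to find
$$\mathrm{OPT}=\max\{p(T):c(T)\le B\}.$$
Van Heuven van Staereling, de Keijzer and Schäfer [1] introduced the problem as a model of bidding in sponsored search. With on/off bids, hyperedges are keywords and vertices are queries, so the degree of a vertex is the number of keywords that match a query. For maximum degree $d$, they give a $(1-\varepsilon)/(2d^2)$-approximation.

They also contrast their model with that of Feldman et al. [2], in which the advertiser may randomize and must respect the budget only on average. This suggests the following variant.

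**Definition 1** In *Soft-GBMC*, a solution is a random set $T\subseteq E$ with $\mathbb E[c(T)]\le B$. The largest possible value of $\mathbb E[p(T)]$ is denoted by $\mathrm{OPT}_{\rm soft}$. An *$\alpha$-approximation algorithm* is a randomized polynomial-time algorithm whose output satisfies $\mathbb E[c(T)]\le B$ and $\mathbb E[p(T)]\ge\alpha\,\mathrm{OPT}_{\rm soft}$.

We call the original budget *hard*. Each variant is measured against its own optimum. Our question is: *how much does a soft budget improve the approximability of GBMC?*

Linear programming suggests that it does not help. Give each hyperedge a variable $x_e\in[0,1]$ and each vertex a variable $y_v\in[0,1]$, and require $\max_{e\ni v}x_e\le y_v\le\sum_{e\ni v}x_e$. Now select all $e$ with $x_e\ge\theta$, for a uniform $\theta\in[0,1]$. This covers $v$ with probability between $y_v/d$ and $y_v$, and so gives the factor $1/d$. The relaxation allows nothing better.

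**Example 1** Take $d$ hyperedges that share two vertices, one with cost 1 and profit 0, and one with cost 0 and profit 1. All other vertices have zero cost and profit, and $B=1/d$. Every nonempty selection has cost 1 and profit 1, so $\mathrm{OPT}_{\rm soft}=1/d$. The linear program attains the value 1 by setting all $x_e=1/d$.

Information about pairs of hyperedges changes the picture. Suppose that the $d$ hyperedges at a vertex are each selected with probability $x$, and every two of them with probability $\rho x$. For large $d$, the probability that the vertex is covered can then lie anywhere between roughly $x/\rho$ and $(1-\rho)dx$. The ratio of these extremes is $d\rho(1-\rho)\le d/4$. We show that this remaining uncertainty determines the approximability of Soft-GBMC.

**Our Contributions**

1. For every $\varepsilon>0$ and all sufficiently large $d$, we obtain a $(4-\varepsilon)/d$-approximation algorithm for Soft-GBMC (Section 2). It rounds a semidefinite program by superimposing Gaussian threshold roundings at many scales. The rounding does not look at costs or profits, and its guarantee holds for each vertex separately.
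2. For every $d\ge3$, we prove that it is NP-hard to approximate either optimum within a factor above $4/(d+2)$ (Section 3). The proof uses the Unique Games Theorem [3].
3. For a hard budget and $d\ge2$, we give a $(1-\exp(-1/d))$-approximation algorithm. We show that no factor above $1/d$ is achievable under the Small Set Expansion Hypothesis (Section 4).

Contributions 1 and 2 are the main results. Contribution 3 adapts known arguments and supplies the point of comparison. For large $d$, the outcome is as follows.

| Budget | Algorithm | NP-hard beyond | Hard under Small Set Expansion beyond |
|---|---|---|---|
| soft | $(4-o(1))/d$ | $4/(d+2)$ | |
| hard | $(1-o(1))/d$ | $4/(d+2)$ | $1/d$ |

The Unique Games Theorem settles Khot's conjecture [4] and is a recent preprint. Without it, Contribution 2 is a Unique-Games-hardness result, and our algorithms are unaffected.

**Related Work** Feldman et al. [2] obtain the factor $1-1/\mathrm e$ for a soft budget. Their result uses the way in which an auction ties costs to clicks, whereas costs and profits in GBMC are arbitrary. Even-Dar et al. [5] consider queries that match a bounded number of keywords, with the objective of value minus cost. They round a linear program like the one above and bound coverage probabilities from both sides. Ratios of submodular functions [6] and partial red-blue set cover [7] are also related. We are not aware of an earlier result that improves on $1/d$ for Soft-GBMC.

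If profits are additive over hyperedges, GBMC is the set-union knapsack problem. For that case, Arulselvan [8] obtained the factor $1-\exp(-1/d)$ from the greedy algorithm of Khuller, Moss and Naor [9]. For additive profits and $d=2$, Gandhi and Kortsarz [10] proved that $1/2$ is optimal under the Small Set Expansion Hypothesis [11]. Section 4 extends these two results, using Sviridenko's enumeration argument [12].

Several of our tools are borrowed. The relaxation contains the Hunter–Worsley bound on the probability of a union [13, 14]. Combining a threshold on vector length with a high Gaussian threshold is the idea behind orthogonal separators [15, 16]. The two distributions in our reduction are the extremal ones for the bounds of Dawson and Sankoff [17] and Kwerel [18]. The reduction follows the long-code framework of Khot et al. [19], and compares distributions with equal second moments as in Mossel [20] and Raghavendra [21].

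**Preliminaries** We write $[k]=\{1,\dots,k\}$ and $E(v)=\{e\in E:v\in e\}$. Hyperedges are nonempty, and $|E(v)|\le d$ for all $v$ unless stated otherwise. As is customary, we ignore the arbitrarily small errors incurred in solving semidefinite programs and sampling real numbers.

## 2 GBMC with a Soft Budget

This section is devoted to the following result.

**Theorem 1** *For every $\varepsilon>0$ there is a $d_0$ such that, for all $d\ge d_0$, Soft-GBMC has a $(4-\varepsilon)/d$-approximation algorithm on hypergraphs of maximum degree at most $d$. Its running time is polynomial in the input size and $d^{1/\varepsilon}$.*

Section 2.1 states the two facts about Gaussians on which the algorithm rests. Section 2.2 gives the relaxation, and Section 2.3 rounds it.

### 2.1 A Transition for Gaussian Maxima

Let $Q(t)$ be the probability that a standard Gaussian is at least $t$. Fix $r\in(0,1)$, and define $\delta$ and $\tau$ by
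$$\delta=d^{-1/(1-r)},\qquad Q(\tau)=\delta. \tag{1}$$
For up to $d$ Gaussians and the threshold $\tau$, the union bound is almost exact at correlations below $r$. At correlations above $r$, it is far too large.

In the next two lemmas, $g_1,\dots,g_\ell$ are jointly Gaussian with mean 0 and variance 1, and $\ell\le d$. The $o(\cdot)$ terms refer to $d\to\infty$ and depend only on $r$ and $\rho$.

**Lemma 2** *Let $0\le\rho<r$. If $\mathbb E[g_ig_j]\le\rho$ for all $i\ne j$, then $\Pr[\max_i g_i\ge\tau]\ge(1-o(1))\,\ell\delta$.*

**Lemma 3** *Let $r<\rho\le1$. Suppose that a standard Gaussian $h$, jointly Gaussian with the $g_i$, satisfies $\mathbb E[g_ih]\ge\sqrt\rho$ for all $i$. Then $\Pr[\max_i g_i\ge\tau]=o(d\delta)$.*

Both proofs are in Appendix A.

### 2.2 The Relaxation

Our semidefinite program has a vector $a_e$ for each hyperedge and a vector $b_v$ for each vertex. Write $x_e=\|a_e\|^2$ and $y_v=\|b_v\|^2$. We maximize $\sum_v p(v)y_v$ subject to $\sum_v c(v)y_v\le B$ and
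$$y_v\le1,\qquad \langle a_e,a_f\rangle\ge0,\qquad \langle a_e,b_v\rangle=x_e\ \text{ whenever } v\in e, \tag{2}$$
$$y_v\le\sum_{e\in E(v)}x_e-\sum_{\{e,f\}\in F}\langle a_e,a_f\rangle\quad\text{for every $v$ and every forest $F$ on the node set $E(v)$.} \tag{3}$$
The constraints (3) can be separated by computing a maximum-weight forest, so the program is solvable in polynomial time. By Cauchy–Schwarz, (2) implies $x_e\le y_v\le1$ whenever $v\in e$.

**Lemma 4** *The value of the program is at least $\mathrm{OPT}_{\rm soft}$.*

*Proof* Given a random solution $T$, let $a_e$ and $b_v$ be the indicator variables of the events $e\in T$ and $v\in\cup T$. Take the expectation of the product as inner product. The objective equals $\mathbb E[p(T)]$, and the budget constraint and (2) are immediate. If $T$ contains $j\ge1$ members of $E(v)$, then at most $j-1$ edges of $F$ have both ends in $T$. If it contains none, then $v$ is uncovered. So (3) holds for every outcome, and hence in expectation. $\square$

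Fix an optimal solution, discard the hyperedges with $x_e=0$, and put $\hat a_e=a_e/\|a_e\|$. Order the hyperedges by non-increasing $x_e$. For $e\in E(v)$, define
$$\rho_{v,e}=\max\{\langle\hat a_e,\hat a_f\rangle: f\in E(v),\ f\text{ precedes }e\}\in[0,1],$$
with $\rho_{v,e}=0$ for the first hyperedge of $E(v)$.

**Lemma 5** *Every vertex $v$ satisfies $y_v\le\sum_{e\in E(v)}x_e(1-\rho_{v,e})$.*

*Proof* Join each $e\in E(v)$ other than the first to a predecessor $f$ that attains the maximum. This gives a forest. Since $x_f\ge x_e$, each of its edges has $\langle a_e,a_f\rangle=\rho_{v,e}\sqrt{x_ex_f}\ge\rho_{v,e}x_e$. Now apply (3). $\square$

### 2.3 Proof of Theorem 1

Put $k=\lceil72/\varepsilon\rceil$ and $\lambda=4k/(k+9)$, so that $4-\varepsilon/2\le\lambda<4$. For $j\in[k]$, let $r_j=(j-\frac12)/k$, and let $\delta_j$ and $\tau_j$ be given by (1) with $r=r_j$. Set
$$n_j=\left\lfloor\frac{\lambda}{kd\,\delta_j}\right\rfloor .$$
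In this subsection, $o(\cdot)$ refers to $d\to\infty$ with $k$ fixed, uniformly over all instances. Since $d\delta_j=\delta_j^{r_j}\to0$, we have
$$(1-o(1))\frac{\lambda}{kd}\le n_j\delta_j\le\frac{\lambda}{kd}. \tag{4}$$

Algorithm $\mathcal A$ proceeds as follows, with all random choices independent.

1. Solve the semidefinite program.
2. For each $j\in[k]$, perform $n_j$ *trials of level $j$*. A trial draws a uniform $\theta\in[0,1]$ and a standard Gaussian vector $\xi$. It selects every $e$ with $x_e\ge\theta$ and $\langle\xi,\hat a_e\rangle\ge\tau_j$.
3. In addition, select each hyperedge $e$ with probability $\lambda x_e/(kd)$.
4. Output the set $T$ of all hyperedges selected at least once.

A trial of level $j$ selects $e$ with probability exactly $x_e\delta_j$. Since $\delta_j\ge d^{-2k}$, there are at most $4d^{2k}$ trials in total.

We bound the probability that a vertex is covered from both sides.

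**Lemma 6** *If $d$ is sufficiently large, then $\Pr[v\in\cup T]\le y_v$ for every $v$.*

*Proof* If $y_v=0$, no hyperedge at $v$ is ever selected. Otherwise, put $t_e=x_e/y_v\in(0,1]$ for $e\in E(v)$. By (2),
$$\langle\hat a_e,\,b_v/\|b_v\|\rangle=\sqrt{t_e}.$$
Call $e$ *heavy at level $j$* if $t_e\ge j/k$.

For a trial of level $j$ to select a heavy hyperedge, two independent events must occur. First, $\theta\le y_v$. Second, some heavy $e$ has $\langle\xi,\hat a_e\rangle\ge\tau_j$. Apply Lemma 3 with $\rho=j/k>r_j$ and $h=\langle\xi,b_v/\|b_v\|\rangle$. It shows that both events occur with probability $y_v\cdot o(d\delta_j)$. By (4), the sum of these probabilities over all trials is $o(y_v)$.

For the remaining selections we use the union bound. The number of levels at which $e$ is not heavy is $k-\lfloor kt_e\rfloor\le k(1-t_e)+1$. Each such level contributes at most $\lambda x_e/(kd)$, and so does Step 3. Hence
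$$
\begin{aligned}
\Pr[v\in\cup T]&\le o(y_v)+\frac{\lambda}{kd}\sum_{e\in E(v)}x_e\bigl(k(1-t_e)+2\bigr)\\
&=o(y_v)+\frac{\lambda y_v}{d}\sum_{e\in E(v)}\Bigl(t_e(1-t_e)+\frac{2t_e}{k}\Bigr)\\
&\le y_v\Bigl(\lambda\Bigl(\frac14+\frac2k\Bigr)+o(1)\Bigr)=y_v\Bigl(\frac{k+8}{k+9}+o(1)\Bigr).
\end{aligned}
$$
This is at most $y_v$ for large $d$. $\square$

**Lemma 7** *Every vertex $v$ satisfies $\Pr[v\in\cup T]\ge(1-o(1))\,\lambda y_v/d$.*

*Proof* Let $M_j=\{e\in E(v):\rho_{v,e}\le(j-1)/k\}$. Of any two members of $M_j$, one precedes the other, so their unit vectors have inner product at most $(j-1)/k<r_j$.

Consider a trial of level $j$. Condition on $\theta$, apply Lemma 2 to $\{e\in M_j:x_e\ge\theta\}$, and then average over $\theta$. This shows that the trial covers $v$ with probability at least
$$(1-o(1))\,\delta_j\sum_{e\in M_j}x_e.$$

The trials and the coin flips of Step 3 are independent experiments. Let $\Sigma$ be the sum, over all these experiments, of the probability that the experiment covers $v$. A hyperedge $e\in E(v)$ belongs to $M_j$ for $k-\lceil k\rho_{v,e}\rceil\ge k(1-\rho_{v,e})-1$ values of $j$. Step 3 makes up for the $-1$. By (4) and Lemma 5,
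$$\Sigma\ge(1-o(1))\frac{\lambda}{kd}\sum_{e\in E(v)}x_e\,k(1-\rho_{v,e})\ge(1-o(1))\frac{\lambda y_v}{d}.$$
By independence, $v$ is covered with probability at least $1-\exp(-\Sigma)$. The claim follows because $\lambda y_v/d\le4/d=o(1)$. $\square$

*Proof of Theorem 1* Let $d$ be sufficiently large. Lemma 6 gives $\mathbb E[c(T)]\le\sum_vc(v)y_v\le B$. Lemmas 4 and 7 give
$$\mathbb E[p(T)]\ge(1-o(1))\frac{\lambda}{d}\,\mathrm{OPT}_{\rm soft}\ge\frac{4-\varepsilon}{d}\,\mathrm{OPT}_{\rm soft}.\qquad\square$$

## 3 Inapproximability with Bounded Degree Vertices

Define
$$\Gamma_d=\frac{\lfloor(d+1)^2/4\rfloor}{d}\ \ge\ \frac{d+2}{4}.$$

**Theorem 8** *Fix $d\ge3$ and $\varepsilon>0$. Given a GBMC instance of maximum degree at most $d$ and a number $P>0$, it is NP-hard to distinguish between $\mathrm{OPT}\ge P$ and $\mathrm{OPT}_{\rm soft}\le(1/\Gamma_d+\varepsilon)P$.*

Since $\mathrm{OPT}\le\mathrm{OPT}_{\rm soft}$, the theorem applies to both kinds of budget.

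We reduce from unique games. A *unique game* is a bipartite graph on $U\cup W$ with a permutation $\pi_{uw}$ of $[R]$ on each edge $uw$. A labeling $\sigma:U\cup W\to[R]$ *satisfies* this edge if $\sigma(w)=\pi_{uw}(\sigma(u))$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

**Theorem 9** ([3, Theorem 1.1]) *For every $\zeta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1-\zeta$ from those of value at most $\zeta$.*

### 3.1 Two Distributions with Equal Second Moments

One distribution will generate the costs and another the profits. Let $s=\lfloor(d+1)/2\rfloor$, and put
$$\beta=\frac{s}{d^2},\qquad \omega=\frac{s(s-1)}{d^2(d-1)}\le\beta.$$

**Definition 2** The distributions $\mu$ and $\nu$ on $\{0,1\}^d$ are as follows.

- Under $\mu$, with probability $1/d$ the vector is uniform among those with exactly $s$ ones. Otherwise it is zero.
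- Under $\nu$, the all-ones vector has probability $\omega$, and each of the $d$ unit vectors has probability $\beta-\omega$. Otherwise the vector is zero.

**Lemma 10** *Under both distributions, each coordinate equals 1 with probability $\beta$, and any two distinct coordinates both equal 1 with probability $\omega$. The vector is nonzero with probability $1/d$ under $\mu$, and with probability $\Gamma_d/d$ under $\nu$.*

*Proof* Only the last claim needs a computation. The probability in question is $d\beta-(d-1)\omega=s(d+1-s)/d^2=\Gamma_d/d$. This is at most 1, so $\nu$ is well defined. $\square$

Fix $\gamma\in(0,1)$ and put $\eta=1-\gamma^2$. For $\chi\in\{\mu,\nu\}$, a *noisy $\chi$-matrix* $Z\in\{0,1\}^{d\times R}$ is generated in two steps. First, draw its $R$ columns independently from $\chi$. Then replace each entry, independently with probability $\eta$, by a fresh bit of mean $\beta$. Writing $Z_i$ for the $i$th row, define for $h:\{0,1\}^R\to[0,1]$
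$$\Lambda_\chi(h)=\mathbb E\prod_{i=1}^dh(Z_i).$$

We give $\{0,1\}^R$ the product measure with bias $\beta$ and use standard Fourier analysis on it [22]. The noise operator $N_\gamma$ averages a function over resampling each coordinate with probability $1-\gamma$. The influence of coordinate $a$ is $\mathrm{Inf}_a(h)=\mathbb E[\mathrm{Var}_{z_a}h]=\sum_{S\ni a}\hat h(S)^2$, which is convex in $h$. For $h$ with values in $[0,1]$,
$$\sum_a\mathrm{Inf}_a(N_\gamma h)=\sum_S|S|\gamma^{2|S|}\hat h(S)^2\le1/\eta. \tag{5}$$

A function without influential coordinates cannot tell $\mu$ from $\nu$. We prove this in Appendix B.

**Lemma 11** *For all $d\ge3$, $\gamma\in(0,1)$ and $\varepsilon'>0$ there is a $\kappa>0$, independent of $R$, with the following property. If $h:\{0,1\}^R\to[0,1]$ has $\mathrm{Inf}_a(N_\gamma h)\le\kappa$ for all $a$, then $|\Lambda_\mu(h)-\Lambda_\nu(h)|\le\varepsilon'$.*

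### 3.2 Proof of Theorem 8

Let $\varepsilon'>0$ be a small rational. Choose a rational $\gamma$ with $d\eta\le\varepsilon'$, take $\kappa$ from Lemma 11, and choose
$$\zeta<\min\{\varepsilon'/d,\ \varepsilon'\eta\kappa^2/4\}.$$
Consider a unique game as in Theorem 9.

**Definition 3** The GBMC instance has one hyperedge for each pair $(u,x)\in U\times\{0,1\}^R$, and one vertex for each $d$-tuple of such pairs. A vertex lies in exactly the hyperedges that occur in its tuple. For $\chi\in\{\mu,\nu\}$, let $\mathcal D_\chi$ be the following distribution on vertices.

1. Draw $w\in W$ with probability proportional to its degree, and draw independent uniform neighbors $u_1,\dots,u_d$ of $w$.
2. Draw a noisy $\chi$-matrix $Z$. Put $x_i=Z_i\circ\pi_{u_iw}$, that is, $x_i(b)=Z_i(\pi_{u_iw}(b))$ for $b\in[R]$.
3. Return $((u_1,x_1),\dots,(u_d,x_d))$.

The cost of a vertex is its probability under $\mathcal D_\mu$, and its profit is its probability under $\mathcal D_\nu$. The budget is $B=1/d+2\varepsilon'$.

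The maximum degree is at most $d$. Since $d$ and $R$ are constants, the instance can be built in polynomial time. Note that each $u_iw$ is a uniformly random edge of the game. Also, $c(T)$ and $p(T)$ are the probabilities, under $\mathcal D_\mu$ and $\mathcal D_\nu$ respectively, that some $(u_i,x_i)$ belongs to $T$.

**Lemma 12** *If the game has value at least $1-\zeta$, then $\mathrm{OPT}\ge\Gamma_d/d-2\varepsilon'$.*

*Proof* Let $\sigma$ be an optimal labeling, and let $T=\{(u,x):x(\sigma(u))=1\}$. With probability at least $1-d\zeta-d\eta\ge1-2\varepsilon'$, all the edges $u_iw$ are satisfied and no entry of column $\sigma(w)$ is resampled. In that case, the vector $(x_i(\sigma(u_i)))_{i\in[d]}$ equals this column as drawn from $\chi$. Lemma 10 now gives $c(T)\le B$ and $p(T)\ge\Gamma_d/d-2\varepsilon'$. $\square$

**Lemma 13** *If the game has value at most $\zeta$, then $p(T)\le c(T)+2\varepsilon'$ for every $T\subseteq E$.*

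*Proof* Let $f_u(x)=0$ if $(u,x)\in T$, and $f_u(x)=1$ otherwise. For $w\in W$, put $h_w(z)=\mathbb E_u[f_u(z\circ\pi_{uw})]$, where $u$ is a uniform neighbor of $w$. The $u_i$ are independent given $w$, so
$$1-c(T)=\mathbb E_w[\Lambda_\mu(h_w)],\qquad 1-p(T)=\mathbb E_w[\Lambda_\nu(h_w)].$$

Suppose that $p(T)-c(T)>2\varepsilon'$. Call $w$ *good* if $\mathrm{Inf}_a(N_\gamma h_w)>\kappa$ for some $a$, and let $\sigma(w)$ be such an $a$. By Lemma 11, $w$ is good with probability at least $\varepsilon'$. For a good $w$, convexity gives
$$\mathbb E_u\bigl[\mathrm{Inf}_{\pi_{uw}^{-1}(\sigma(w))}(N_\gamma f_u)\bigr]>\kappa .$$
Influences are at most 1 here. Therefore at least a $\kappa/2$ fraction of the neighbors $u$ of $w$ have $\pi_{uw}^{-1}(\sigma(w))$ in the list
$$L_u=\{b:\mathrm{Inf}_b(N_\gamma f_u)\ge\kappa/2\}.$$
By (5), $|L_u|\le2/(\eta\kappa)$.

Choose $\sigma(u)$ uniformly from $L_u$ whenever this list is nonempty, and assign all remaining labels arbitrarily. The expected fraction of satisfied edges is at least $\varepsilon'\cdot(\kappa/2)\cdot(\eta\kappa/2)>\zeta$, a contradiction. $\square$

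*Proof of Theorem 8* Put $P=\Gamma_d/d-2\varepsilon'$. If the game has value at least $1-\zeta$, then $\mathrm{OPT}\ge P$ by Lemma 12. If it has value at most $\zeta$, taking expectations in Lemma 13 gives $\mathrm{OPT}_{\rm soft}\le B+2\varepsilon'=1/d+4\varepsilon'$. The ratio of these two bounds tends to $1/\Gamma_d$ as $\varepsilon'\to0$. $\square$

## 4 GBMC with a Hard Budget

We now show that the corresponding constant for a hard budget is 1, assuming the Small Set Expansion Hypothesis.

### 4.1 A Greedy Algorithm

**Theorem 14** *Let $d\ge2$. There is a deterministic polynomial-time $(1-\exp(-1/d))$-approximation algorithm for GBMC instances in which some optimal solution covers every vertex at most $d$ times. This includes all instances of maximum degree at most $d$.*

Algorithm $\mathcal B$ performs the following steps for every $S\subseteq E$ with $|S|\le2$ and $c(S)\le B$. It outputs the most profitable set $T$ found.

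1. Put $B'=B-c(S)$ and $\ell(e)=\sum_{v\in e\setminus\cup S}c(v)$. Let $C=\{e:p(S\cup\{e\})-p(S)\le p(S)/2\}$. Start with $T=S\cup\{e\in C:\ell(e)=0\}$.
2. If no member of $C$ increases the profit of $T$, stop. Otherwise, among those that do, take an $e$ that maximizes $(p(T\cup\{e\})-p(T))/\ell(e)$.
3. If $\ell(e)+\sum_{f\in T}\ell(f)>B'$, reject $e$ and stop. Otherwise add $e$ to $T$ and return to Step 2.

*Proof of Theorem 14* Every set produced is feasible, because $c(T)\le c(S)+\sum_{f\in T}\ell(f)\le B$. Let $T^*$ be an optimal solution as in the statement. If $|T^*|\le2$, the run with $S=T^*$ is optimal.

Otherwise, let $e_1\in T^*$ have the largest profit, and let $e_2\in T^*\setminus\{e_1\}$ add the most profit to $\{e_1\}$. Consider the run with $S=\{e_1,e_2\}$. By submodularity, each member of $T^*$ adds to $S$ at most $\min\{p(\{e_1\}),\,p(S)-p(\{e_1\})\}\le p(S)/2$. Hence $T^*\subseteq C$. Moreover,
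$$\sum_{e\in T^*}\ell(e)\le d\,(c(T^*)-c(S))\le dB'.$$

We may assume that this run ends with $p(T)<\mathrm{OPT}$. Then some member of $T^*$ still increases the profit, so $B'>0$ and the run ends with a rejection. Let $f_1,\dots,f_t$ be the hyperedges taken in Step 2, the last being the rejected one. Let $T_i$ be the initial set together with $f_1,\dots,f_i$, and put $\Delta_i=\mathrm{OPT}-p(T_i)$. Submodularity and the greedy rule give
$$0<\Delta_{i-1}\le\sum_{e\in T^*}\bigl(p(T_{i-1}\cup\{e\})-p(T_{i-1})\bigr)\le dB'\cdot\frac{\Delta_{i-1}-\Delta_i}{\ell(f_i)}.$$
Thus $\Delta_i\le\Delta_{i-1}\exp(-\ell(f_i)/(dB'))$. Since $\sum_i\ell(f_i)>B'$, we obtain $\Delta_t\le\exp(-1/d)(\mathrm{OPT}-p(S))$.

As $f_t\in C$, rejecting it loses at most $p(S)/2$. Therefore
$$p(T)\ge(1-\exp(-1/d))\,\mathrm{OPT}+\bigl(\exp(-1/d)-\tfrac12\bigr)p(S).$$
The last term is non-negative for $d\ge2$. $\square$

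The reduction from budgeted bid optimization in [1, Appendix A] needs only one hyperedge per keyword in an optimal solution. Theorem 14 thus also applies to that problem, with any number of bid levels, if each query matches at most $d$ keywords. Here we assume that the cost and profit functions are non-decreasing and vanish at bid zero.

### 4.2 A Matching Lower Bound

For a regular graph on a node set $W$, let $A$ be its random-walk operator. Write $\mathrm{vol}(S)=|S|/|W|$ and $\langle f,g\rangle=\mathbb E_{w\in W}[f(w)g(w)]$. The *Small Set Expansion Hypothesis* [11] states that for every $\eta>0$ there is a $\delta>0$ for which the following two cases are NP-hard to distinguish.

- *Yes:* some $S$ with $\mathrm{vol}(S)=\delta$ has $\langle1_S,A1_S\rangle\ge(1-\eta)\delta$.
- *No:* every $S$ with $\mathrm{vol}(S)=\delta$ has $\langle1_S,A1_S\rangle\le\eta\delta$.

We may take $\delta|W|$ to be an integer that is at least 2.

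**Theorem 15** *Assume the Small Set Expansion Hypothesis. For all $d\ge2$ and $\varepsilon\in(0,1/2)$, it is NP-hard to approximate GBMC with maximum degree at most $d$ within a factor $1/d+\varepsilon$.*

*Proof* Put $\gamma=\varepsilon/d$ and $M=1+1/\gamma$. Choose $\eta$ so that $d^2M^2\eta+d\eta<d\varepsilon/2$.

Create one hyperedge for each $u\in W$, containing a private vertex of profit $1/|W|$ and cost 0. For each tuple $(u_1,\dots,u_d)\in W^d$, create a vertex of profit 0 that lies in the hyperedges $u_1,\dots,u_d$. Its cost is the probability of obtaining this tuple by drawing a uniform $w\in W$ and then $d$ independent uniform neighbors of $w$. Set $B=(1+d\eta)\delta$. For $T\subseteq W$ and $h=A1_T$, we have
$$p(T)=\mathrm{vol}(T)=\mathbb E[h],\qquad c(T)=\mathbb E[1-(1-h)^d].$$

In the Yes case, $c(S)\le\Pr[w\in S]+d\Pr[w\notin S,\ u_1\in S]\le B$. Hence $\mathrm{OPT}\ge\delta$.

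In the No case, suppose that a feasible $T$ has $\mathrm{vol}(T)\ge(1/d+\varepsilon)\delta$. By passing to a subset, we may also assume $\mathrm{vol}(T)\le\delta$. The set $X=\{w:h(w)>\gamma\}$ has volume at most $\delta/\gamma$. So there is a set $Y\supseteq X\cup T$ with $\delta\le\mathrm{vol}(Y)\le M\delta$.

A uniformly random subset of $Y$ of volume $\delta$ contains any two given nodes of $Y$ with probability at least $1/(2M^2)$. Averaging the No condition over such subsets gives $\langle1_Y,A1_Y\rangle\le2M^2\eta\delta$. Consequently,
$$\mathbb E[h^2]\le\gamma\,\mathbb E[h]+\langle1_X,A1_T\rangle\le(\gamma+2M^2\eta)\delta.$$
It follows that
$$c(T)\ge d\,\mathbb E[h]-\frac{d^2}{2}\mathbb E[h^2]\ge\Bigl(1+\frac{d\varepsilon}{2}-d^2M^2\eta\Bigr)\delta>B,$$
a contradiction. Thus $\mathrm{OPT}<(1/d+\varepsilon)\delta$. $\square$

## 5 Discussion

Let $\alpha_{\rm soft}(d)$ and $\alpha_{\rm hard}(d)$ be the suprema of the factors that randomized polynomial-time algorithms achieve for maximum degree at most $d$. For a hard budget, the output must always be feasible.

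In both of our reductions, the total profit is 1 and the gap is an additive constant. The expected profit of an algorithm can therefore be estimated by sampling, accurately enough to decide the gap problem. Theorems 1, 8, 14 and 15 then answer our question.

**Corollary 16** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then*
$$\lim_{d\to\infty}d\,\alpha_{\rm soft}(d)=4\qquad\text{and}\qquad\alpha_{\rm hard}(d)=\Theta(1/d).$$
*If the Small Set Expansion Hypothesis also holds, then $d\,\alpha_{\rm hard}(d)\to1$, and so $\alpha_{\rm soft}(d)/\alpha_{\rm hard}(d)\to4$.*

Three questions remain. First, Theorem 1 is asymptotic, and we have not tried to make $d_0$ small. The value of $\alpha_{\rm soft}(d)$ for small $d$ is open. Second, we do not know whether Theorem 15 can be proved without the Small Set Expansion Hypothesis.

Third, Theorem 1 concerns GBMC, which corresponds to on/off bids. With many bid levels, the reduction of [1] multiplies the degree by the number of levels. Theorem 14 is insensitive to this, but Algorithm $\mathcal A$ is not. It would be interesting to know how much of the factor four survives in that setting.

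## Appendix A Proofs of Lemmas 2 and 3

As $d\to\infty$, we have $\tau\to\infty$. We use the standard estimates
$$Q(t\tau)=\delta^{t^2+o(1)}\ \text{ for fixed }t>0,\qquad Q(\tau+1)\le\exp(-\tau)\,Q(\tau).$$
By (1), we also have $1/d=\delta^{1-r}$ and $d\delta=\delta^r$.

*Proof of Lemma 2* By Slepian's inequality [23], raising the pairwise correlations of standard Gaussians cannot increase $\Pr[\max_ig_i\ge\tau]$. We may thus assume that $g_i=\sqrt\rho\,h+\sqrt{1-\rho}\,z_i$, with $h,z_1,\dots,z_\ell$ independent standard Gaussians.

Since $\rho<r$, we can fix $t>\sqrt\rho$ so close to $\sqrt\rho$ that
$$t'=\frac{1-t\sqrt\rho}{\sqrt{1-\rho}}>\sqrt{1-r}.$$
Write $h=\sqrt\rho\,g_1+\sqrt{1-\rho}\,z$, where $z$ is a standard Gaussian independent of $g_1$. Conditioned on $g_1\ge\tau$, with probability $1-o(1)$ we have both $g_1\le\tau+1$ and $z\le(t-\sqrt\rho)\tau-1$. For large $d$, these imply $h\le t\tau$.

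Now fix any values of $h$ and $z_1$ with $h\le t\tau$. Each $g_i$ with $i\ne1$ then reaches $\tau$ with probability at most $Q(t'\tau)=o(\delta^{1-r})=o(1/d)$. Hence, with probability $(1-o(1))\delta$, the variable $g_1$ is the only one that reaches $\tau$. The same holds for every index, and these $\ell$ events are disjoint. $\square$

*Proof of Lemma 3* Fix $t$ with $\sqrt r<t<\sqrt\rho$. Then $\Pr[h\ge t\tau]=o(\delta^r)=o(d\delta)$.

For each $i$, write $h=\sigma_ig_i+\sqrt{1-\sigma_i^2}\,z_i$, where $\sigma_i\ge\sqrt\rho$ and $z_i$ is a standard Gaussian independent of $g_i$. If $g_i\ge\tau$ and $h<t\tau$, then $z_i<-(\sqrt\rho-t)\tau$. Therefore
$$\Pr[g_i\ge\tau,\ h<t\tau]\le\delta\,Q\bigl((\sqrt\rho-t)\tau\bigr)=o(\delta).$$
Summing over the at most $d$ indices and adding $\Pr[h\ge t\tau]$ proves the claim. $\square$

## Appendix B Proof of Lemma 11

We use the general hypercontractivity theorem [22, Chapter 10]. For bias $\beta\le1/2$, it states that $\|N_\gamma\phi\|_q\le\|\phi\|_2$ for all $\phi$, provided that $q>2$ and $\gamma\le(q-1)^{-1/2}\beta^{1/2-1/q}$. This bound on $\gamma$ tends to 1 as $q\to2$. We can therefore fix an admissible $q\in(2,3]$ that depends only on $d$ and $\gamma$.

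Put $H=N_\gamma h$ and $g=N_\gamma H=N_{\gamma^2}h$. Averaging out the noise gives $\Lambda_\chi(h)=\mathbb E\prod_ig(Y_i)$, where $Y$ has independent columns drawn from $\chi$. We change the distribution of the columns from $\mu$ to $\nu$, one column at a time. At every stage, each row has the $\beta$-biased product distribution.

Consider the step that changes column $a$. Write
$$g(z)=g_0(z)+(z_a-\beta)D(z),\qquad H(z)=H_0(z)+(z_a-\beta)D'(z),$$
where $g_0,D,H_0,D'$ do not depend on $z_a$. Since $g$ takes values in $[0,1]$, we have $0\le g_0\le1$ and $|D|\le1$. Also, $D=\gamma N_\gamma D'$ and $\mathrm{Inf}_a(H)=\beta(1-\beta)\|D'\|_2^2$. Hypercontractivity yields
$$\mathbb E|D|^3\le\mathbb E|D|^q\le\|D'\|_2^q=\left(\frac{\mathrm{Inf}_a(H)}{\beta(1-\beta)}\right)^{q/2}.$$

Column $a$ is independent of the other columns, so
$$\mathbb E\prod_{i=1}^dg(Y_i)=\sum_{S\subseteq[d]}\mathbb E\Bigl[\prod_{i\in S}(Y_{ia}-\beta)\Bigr]\cdot\mathbb E\Bigl[\prod_{i\in S}D(Y_i)\prod_{i\notin S}g_0(Y_i)\Bigr].$$
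By Lemma 10, the terms with $|S|\le2$ are the same before and after the change. In a term with $|S|\ge3$, keep three factors $D(Y_i)$ and bound all other factors by 1 in absolute value. By Hölder's inequality, the term is at most $\mathbb E|D|^3$ in absolute value. The step thus changes the expectation by at most $2^{d+1}\mathbb E|D|^3$.

Summing over $a$ and using (5), we obtain
$$|\Lambda_\mu(h)-\Lambda_\nu(h)|\le\frac{2^{d+1}}{(\beta(1-\beta))^{q/2}}\sum_a\mathrm{Inf}_a(H)^{q/2}\le\frac{2^{d+1}\,\kappa^{q/2-1}}{(\beta(1-\beta))^{q/2}\,\eta}.$$
Since $q>2$, this is at most $\varepsilon'$ for sufficiently small $\kappa$. $\square$
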